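# ON THE NUMBER OF SAMPLE FOURIER COEFFICIENTS THAT AN ARMA DENSITY CAN REPRODUCE

Claude

*Autonomous unpublished manuscript*

Key Words: Probability density estimation; ARMA estimators; Condition S; Rational covariance extension; Positive degree

## SUMMARY

An ARMA$(p,q)$ probability density has $p+q$ complex parameters, and the estimator of Hart and Gray is designed to reproduce the first $p+q$ sample Fourier coefficients. It is shown that there is an absolute constant $\lambda$, with $0<\lambda<1$, such that the largest number which can actually be reproduced is

$$\max(p,q)+(\lambda+o_P(1))\min(p,q).$$

This is proved for samples of size $n$ from a strictly positive density with absolutely convergent Fourier series, when both orders grow and sampling noise dominates the coefficients concerned. For $p\le q$ it is assumed that $q\log q=o(n)$. For $p>q$ the orders are assumed comparable and $o(\sqrt n)$, and a smoothness condition is imposed.

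Two consequences follow under the assumptions for $p\le q$. The Hart-Gray stability condition fails with probability tending to one, and the smallest ARMA degree that reproduces $M$ sample coefficients is asymptotic to $M/(1+\lambda)$. The numerical value of $\lambda$ is not determined.

# CHAPTER I

# INTRODUCTION

## 1.1 Introduction

This work determines how much of a sample can be fitted exactly by a function of the form

$$g(x)=\frac{\sum_{v=-q}^{q}\beta_ve^{ivx}}{|1-\alpha_1e^{ix}-\dots-\alpha_pe^{ipx}|^2}\qquad(\beta_{-v}=\bar\beta_v).\tag{1.1}$$

The coefficients are complex. We call $g$ an ARMA$(p,q)$ *function* if $\alpha(z)=1-\alpha_1z-\dots-\alpha_pz^p$ has no zeros in $|z|\le1$. It is an ARMA$(p,q)$ *density* if it is also nonnegative and integrates to one over $[-\pi,\pi]$.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[-\pi,\pi]$, and put

$$\phi(v)=\int_{-\pi}^{\pi}e^{-ivx}f(x)\,dx,\qquad\hat\phi(v)=\frac1n\sum_{j=1}^ne^{-ivX_j}.$$

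Let $M(p,q)$ be the largest $M$ for which some ARMA$(p,q)$ density has the Fourier coefficients $\hat\phi(0),\dots,\hat\phi(M)$. Let $M^{\pm}(p,q)$ be the corresponding number for ARMA functions. A count of parameters suggests that both should be near $p+q$.

## 1.2 ARMA Density Estimation and Condition S

The Fourier series estimator of Kronmal and Tarter (1968) and the autoregressive estimator of Carmichael (1976) each reproduce one coefficient per parameter. Hart and Gray (1981) joined the two in a single family $\hat f_{p,q}$, whose autoregressive coefficients solve

$$\hat\phi(v)=\hat\alpha_1\hat\phi(v-1)+\dots+\hat\alpha_p\hat\phi(v-p),\qquad q<v\le q+p.$$

Their *condition S* is that $\hat\alpha(z)$ have no zeros in $|z|\le1$. Under this condition, $\hat f_{p,q}$ is an ARMA function that reproduces $p+q$ coefficients. Without it the estimate need not even integrate to one.

Hart and Gray did not determine how often the condition holds, or how far the orders must be raised when it fails. Their large sample results keep $p$ fixed. Hart (1988) studies the mean integrated square error of an ARMA type estimator.

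## 1.3 Rational Covariance Extension

The same question is classical in systems theory (Kalman (1982)). The *positive degree* of a sequence $\phi(0),\dots,\phi(M)$ is the least $d$ for which an ARMA$(d,d)$ density reproduces it.

Georgiou (1987) and Byrnes, Lindquist, Gusev and Matveev (1995) parametrized the solutions of degree at most $M$. Byrnes and Lindquist (1997) showed, for real sequences, that each integer from about $M/2$ to $M$ is the positive degree on some open set. There is thus no generic value. The description of the positive degree given in Lindquist (2017) and Cui and Lindquist (2020) is a rank minimization, which does not indicate the value to expect from data.

A related literature treats Padé approximants of noisy series; see Costin, Dunne and Meynig (2022) and Dostoglou and Valettas (2024). It concerns the clustering of poles at the unit circle. It does not give the degree needed to keep every pole on one side of the circle.

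## 1.4 Statement of Results

Throughout, $f$ is strictly positive and is the sum of an absolutely convergent Fourier series. The orders $p$ and $q$ are nonrandom and tend to infinity with $n$.

**Theorem 1.1** There is an absolute constant $\lambda\in(0,1)$ with the following properties.

(a) Suppose that $p\le q$, that $q\log q=o(n)$, and that

$$n\sum_{v>q-(1-\varepsilon)p}|\phi(v)|^2=o(p)\quad\text{for every }\varepsilon>0.\tag{1.2}$$

Then $(M(p,q)-q)/p\to\lambda$ in probability. The same is true of $M^\pm(p,q)$.

(b) Suppose that $q\le p=O(q)$ and $p=o(\sqrt n)$. Suppose also that, for some $\beta>0$,

$$\sum_{v\ge1}v^\beta|\phi(v)|<\infty\quad\text{and}\quad n^{1/(2\beta+1)}=o(q).$$

Then $(M(p,q)-p)/q\to\lambda$ in probability.

Condition (1.2) says that noise dominates the coefficients on which the autoregressive equations act. It holds if $\sum v^{2\beta}|\phi(v)|^2<\infty$ and $n^{1/(2\beta+1)}=o(p)$. If $f$ is itself an ARMA density, it holds whenever $p/\log n\to\infty$.

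**Corollary 1.1** Under the assumptions of (a), the probability that $\hat f_{p,q}$ satisfies condition S tends to zero.

**Corollary 1.2** Suppose that $M\to\infty$, that $M\log M=o(n)$, and that $n\sum_{v>\varepsilon M}|\phi(v)|^2=o(M)$ for every $\varepsilon>0$. Then the positive degree of $\hat\phi(0),\dots,\hat\phi(M)$, divided by $M$, tends in probability to $1/(1+\lambda)\in(\frac12,1)$.

The first corollary follows because condition S implies $M^\pm(p,q)\ge p+q$. The second follows from (a) with $p=q$. Thus the positive degree, which has no generic value, has a typical value for sampled data.

Chapters II to IV prove a deterministic theorem about polynomials whose values locally resemble noise. Chapter V applies it to samples.

# CHAPTER II

# THE DETERMINISTIC SETTING: STABLE CONTINUATION OF A POLYNOMIAL

## 2.1 Definitions and Assumptions

Given $L$, put $\omega=e^{2\pi i/L}$. For a function $Y$ of $z$ write $Y[x]=Y(e^{2\pi ix/L})$. The unit disc then corresponds to $\operatorname{Im}x>0$, and the roots of unity to the integers. The norm $\|Y\|_\infty$ is the maximum on the unit circle, while $\|Y\|_1$ and $\|Y\|_2$ are norms of the coefficient sequence. Distances between vectors of data are measured in the maximum norm.

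**Definition 2.1** For a polynomial $Y$ of degree less than $L$, let $d(Y)$ be the least degree of a rational function $A$ that has no poles in $|z|<1$ and satisfies $A=Y+O(z^L)$.

Let $Z$ be the centered, circular, complex Gaussian process with

$$E\,Z(x)\overline{Z(x')}=\int_0^1e^{2\pi i(x-\bar x')t}\,dt.$$

Its values at the integers are independent standard complex normal variables.

**Definition 2.2** Let $Y_L$ be polynomials of degree less than $L$, given for a sequence of values $L\to\infty$. Let $J$ be uniform on $\{0,\dots,L-1\}$. The sequence is *locally Gaussian* if there is a positive, continuous, 1-periodic function $s$ such that $Y_L[J+x]/s(J/L)$ converges to $Z(x)$ in finite-dimensional distributions, for $x\in\mathbb Q+i\mathbb Q$.

By Parseval's identity, this convergence is unaffected by adding polynomials of degree $O(L)$ whose norms $\|\cdot\|_2$ tend to zero.

A random sequence is *locally Gaussian in probability* if every subsequence has a further subsequence that is almost surely locally Gaussian. An example, with $s=1$, is obtained by taking the values $Y_L(\omega^j)$ to be independent standard complex normals. The covariances of $Y_L[j+x]$ are then Riemann sums for those of $Z$, and the covariances between distant values of $j$ tend to zero.

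Define

$$\kappa=\inf\ \liminf_{L\to\infty}\frac{d(Y_L)}{L},$$

where the infimum is over all locally Gaussian sequences.

**Theorem 2.1** We have $\frac12<\kappa<1$, and $d(Y_L)/L\to\kappa$ for every locally Gaussian sequence. Moreover, for each $\varepsilon>0$ and all large $L$ there are rational functions $A_L$, analytic in $|z|\le1$, with

$$A_L=Y_L+O(z^L),\qquad\deg A_L\le(\kappa+\varepsilon)L,\qquad\|A_L\|_\infty=O(1+\|Y_L\|_\infty).\tag{2.1}$$

The constant in Theorem 1.1 will be $\lambda=(1-\kappa)/\kappa$.

## 2.2 An Equivalent Interpolation Problem

The following is a form of the correspondence between Hankel and Loewner problems (Fiedler (1984)).

**Lemma 2.1** Let $\deg Y<L$.

(i) There are polynomials $P,Q$ of degree at most $d(Y)$, with $Q\ne0$ in $|z|<1$, such that $P(\omega^j)=Y(\omega^j)Q(\omega^j)$ for all $j$.

(ii) Let $R$ be rational and analytic at $0$, and let it agree with $Y$ at all but $e$ of the $L$th roots of unity. Then $A=(Y-z^LR)/(1-z^L)$ has degree at most $\deg R+e$, and $A=Y+O(z^L)$.

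Proof: For (i), write an optimal $A$ as $P_1/Q$ in lowest terms, and put $P=P_1+(QY-P_1)/z^L$. For (ii), count the poles of $A$, including any at infinity. ∎

## 2.3 Interpolation of Gaussian Values

Take $2r$ distinct nodes $t_j$ and values $y_j$. A *solution* for $y$ is a pair of polynomials $(P,Q)$ with $P(t_j)=y_jQ(t_j)$ for all $j$. Put $\Pi(t)=\prod(t-t_j)$ and $\varpi_j=\Pi'(t_j)$, fix square roots, and define

$$v_j=\varpi_j^{-1/2}(1,t_j,\dots,t_j^{r-1})^T,\qquad H=\sum_jy_jv_jv_j^T,\qquad G_{jk}=v_j^TH^{-1}v_k.$$

Numbers $h_j$ are the values at the nodes of a polynomial of degree less than $r$ exactly when $\sum_jh_jt_j^l/\varpi_j=0$ for $0\le l<r$. When $H$ is invertible, this has three consequences.

1. There is no nonzero solution of degree less than $r$.

2. The solutions of degree at most $r$ form a space of dimension two. If $F_1,F_2$ is a basis, then every solution of degree at most $r+K$ equals $a_1F_1+a_2F_2$, with polynomials $a_1,a_2$ of degree at most $K$. Indeed, the dimension is at least two by counting, and by the first statement the map to the coefficient of $t^r$ is injective. It is therefore onto $\mathbb C^2$, and leading terms can be removed successively. (Compare Antoulas and Anderson (1986).)

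3. For each $k$ there are polynomials $P^k,Q^k$ of degree less than $r$ with
$$Q^k(t_j)=\varpi_j^{1/2}G_{jk},\qquad P^k(t_j)-y_jQ^k(t_j)=-\varpi_k^{1/2}\delta_{jk}.\tag{2.2}$$
This follows from $\sum_jy_jG_{jk}v_j=v_k$.

If $y$ is changed to $u$, and $\Delta=\operatorname{diag}(u-y)$, then $H$ remains invertible whenever $I+\Delta G$ is invertible, and

$$G(u)=G(I+\Delta G)^{-1}.\tag{2.3}$$

The next bound adapts the a priori estimate of Aizenman and Molchanov (1993).

**Lemma 2.2** If the $y_j$ are independent standard complex normals, then $H$ is almost surely invertible and $E|G_{jk}|\le4$.

Proof: By the Cauchy-Binet formula, $D=\det H$ is a nonzero polynomial that is affine in each $y_j$. Write $\partial_j=\partial/\partial y_j$. Then $G_{jj}=\partial_jD/D$ is zero or of the form $1/(y_j-a)$, where $a$ does not depend on $y_j$. Since $E|y_j-a|^{-1}\le\sqrt\pi$, we get $E|G_{jj}|\le\sqrt\pi$.

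For $j\ne k$,

$$G_{jj}G_{kk}-G_{jk}^2=\frac{\partial_jD}{D}\cdot\frac{\partial_k\partial_jD}{\partial_jD}.$$

The second factor does not depend on $y_j$. Integrating over $y_j$ and then $y_k$ bounds the expected modulus of the right side by $\pi$. Hence $E|G_{jk}|\le2\sqrt\pi$ by the Schwarz inequality. ∎

## 2.4 Assembling an Interpolant from Blocks

Let $I_m=\{-m+1,\dots,m\}$.

**Definition 2.3** A vector $w\in\mathbb C^{I_m}$ is $(D,\eta)$-*flexible* if there are rational functions $R_u(x)$, defined for $|u-w|\le\eta$, such that:

(i) $\deg R_u+\#\{j\in I_m:R_u(j)\ne u_j\}\le D$;

(ii) $|R_u(x)|\le C(1+|x|)^{-2}$ for $\operatorname{Im}x\ge1/m$, with $C$ independent of $u$;

(iii) for each integer $j\notin I_m$, the value $R_u(j)$ is continuous in $u$, and $|R_u(j)|\le\eta\sqrt m/j^2$.

Let $\mathcal O_m(D,\eta)$ be the open set of vectors at distance less than $\eta/2$ from a $(D,\eta)$-flexible vector.

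**Lemma 2.3** Let $Y_L$ be locally Gaussian, let $\sqrt m\ge8\max s/\min s$, and let $D\le2m$. Let $\vartheta$ be the probability that $(Z(j-i/m))_{j\in I_m}$ lies in $\mathcal O_m(D,\eta)$. Then for each $\varepsilon>0$ there are functions $A_L$ as in (2.1), with $\kappa$ replaced by $1-\vartheta(1-D/2m)$.

Proof: Choose finitely many flexible vectors whose open $\eta/2$-neighborhoods have a union $\mathcal O$ of probability at least $\vartheta-\varepsilon/2$. Put $y_j=Y_L[j-i/m]$ and $s_c=s(c/L)$.

Cut one period into consecutive blocks $c+I_m$, ignoring a bounded remainder. Call $c$ *good* if $(y_{c+j}/s_c)_{j\in I_m}\in\mathcal O$. By averaging over the $2m$ possible offsets, we can arrange that a proportion at least $\vartheta-\varepsilon/2-o(1)$ of the blocks are good. Give each good center $c$ a nearby flexible vector $w^c$ and its family $R_{c,u}$. Extend these choices with period $L$.

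Consider the equations, for periodic unknowns $u^c$ with $|u^c-w^c|\le\eta$,

$$u^c_j=\frac1{s_c}\Big(y_{c+j}-\sum_{c'\ne c}s_{c'}R_{c',u^{c'}}(c+j-c')\Big),\qquad j\in I_m.$$

By (iii), the sum is continuous in the unknowns and has modulus at most $4\eta\max s/\sqrt m\le s_c\eta/2$. Brouwer's theorem therefore gives a solution.

Now put $R[x]=\sum_cs_cR_{c,u^c}(x-c)$. This is a periodic meromorphic function that tends to zero as $|\operatorname{Im}x|\to\infty$, so it is rational in $z$. By (i), its degree plus the number of values $y_j$ that it misses in a period is at most $L\{1-\vartheta(1-D/2m)+\varepsilon\}$. By (ii), it is bounded for $|z|\le r_0=e^{-2\pi/(mL)}$, uniformly in $L$.

Apply Lemma 2.1(ii) to $R$ and $Y_L(z/r_0)$, obtaining $A$. On $|z|=r_0$ we have $|1-z^L|\ge1-e^{-2\pi/m}$. Hence $A_L(z)=A(r_0z)$ has the required properties. ∎

**Corollary 2.1** $\kappa<1$.

Proof: Let $w_j=(j+i)^{-2}$ for $j=-1,0,1$, with the other coordinates arbitrary. Let $1/R_u$ be the quadratic that interpolates $1/u_j$ at these three points. For a small absolute constant $\eta$ this quadratic is close to $(x+i)^2$, so $|R_u(x)|\le C(1+|x|)^{-2}$ for $\operatorname{Im}x\ge0$. Thus $w$ is $(2m-1,\eta)$-flexible for large $m$, and Lemma 2.3 applies with $\vartheta>0$. ∎

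# CHAPTER III

# EXISTENCE OF THE LIMITING ORDER

## 3.1 Introduction

We now show that one economical sequence supplies flexible blocks for all the others.

**Theorem 3.1** Suppose that some locally Gaussian sequence has $d(Y_L)/L\to\kappa'<1$. Let $0<\varepsilon\le1/10$ and $\eta=\exp(-\varepsilon^4m/4)$. Then the standard complex normal measure of $\mathcal O_m(2m(\kappa'+7\varepsilon),\eta)$ tends to one as $m\to\infty$.

This proves all of Theorem 2.1 except the inequality $\kappa>\frac12$. Indeed, the covariance matrix of $(Z(j-i/m))_{j\in I_m}$ has eigenvalues in $[1,e^{4\pi/m}]$. Its law is therefore within $O(m^{-1/2})$ of the standard normal law in total variation. Apply Lemma 2.3 with $m$ large, $\varepsilon$ small and $\kappa'$ close to $\kappa$. This gives (2.1), and the opposite bound on $d(Y_L)$ is the definition of $\kappa$.

The proof passes to a stationary limit, in the spirit of Aldous and Steele (2004). It uses three classical facts.

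**(F1)** A locally upper bounded sequence of subharmonic functions on $\mathbb C$ either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. If subharmonic $u_k$ converge to a subharmonic $u$ as distributions, then they converge in $L^1_{\rm loc}$, and $\limsup\sup_K(u_k-g)\le\sup_K(u-g)$ for compact $K$ and continuous $g$ (Hörmander (1994), Section 3.2).

**(F2)** A subharmonic function $u\not\equiv-\infty$ with $u(x)\le O(1+|x|)$ and Riesz measure $\mu=\Delta u/2\pi$ differs by a real affine function from

$$U_\mu(x)=\int\Big(\log|x-t|-\tfrac12\log(1+|t|^2)+\frac{\operatorname{Re}x\bar t}{1+|t|^2}\Big)d\mu(t).$$

This is Hadamard's representation (Hayman and Kennedy (1976), Chapter 4).

**(F3)** A monic polynomial of degree $N$ has modulus at least $(h/e)^N$ outside at most $N$ discs whose radii sum to at most $2h$. This is Cartan's lemma (Levin (1996)).

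Write $\mu_k\Rightarrow\mu$ for weak convergence of the finite measures $(1+|t|^2)^{-1}\mu_k$. The kernel in (F2) is $O(|t|^{-2})$ at infinity, so $\mu_k\Rightarrow\mu$ implies $U_{\mu_k}\to U_\mu$ in $L^1_{\rm loc}$.

## 3.2 A Stationary Limit

Take $(P,Q)$ from Lemma 2.1(i) for the given sequence. Let $\mu_L$ be the Riesz measure of $\log\|(P,Q)[J+x]\|$, using the Euclidean norm. Let $\nu_L$ count the zeros of $Q[J+x]$.

Each of these measures gives a vertical strip of unit width an expected mass at most $d(Y_L)/L$. Their weighted masses outside $|t|\le T$ thus have expectation $O(1/T)$, and their laws are tight for $\Rightarrow$. Along a subsequence,

$$\big(s(J/L),\,(Y_L[J+j])_j,\,\mu_L,\,\nu_L\big)\longrightarrow\big(s,\,(sy_j)_j,\,\mu,\,\nu\big)$$

in law. The limit is stationary under integer shifts, and the $y_j$ are independent standard complex normals. By Skorokhod's theorem we may take the convergence to be almost sure.

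By (F2), we can multiply $(P,Q)[J+x]$ by a factor $e^{ax+b}$ so that the logarithm of its norm is $U_{\mu_L}$. By (F1) and Montel's theorem, a subsequence of these pairs converges. After dividing the first component by $s$, we obtain entire functions $F=(F_1,F_2)$ with

$$\log\|F\|=U_\mu+O(1),\qquad F_1(j)=y_jF_2(j)\quad(j\in\mathbb Z).$$

Unless $F_2\equiv0$, its zeros are counted by $\nu$ and lie in $\operatorname{Im}x\le0$.

Let $\mu^m$ be $m^{-1}$ times the image of $\mu$ under $t\mapsto t/m$, and define $\nu^m$ likewise. Apply Birkhoff's theorem to the masses of the unit strips and of their parts with $|\operatorname{Im}t|\le C$. Almost surely,

$$\mu^m\Rightarrow\rho\,\mathrm{Leb}_{\mathbb R},\qquad\nu^m\Rightarrow\sigma\,\mathrm{Leb}_{\mathbb R},$$

for random constants $\rho,\sigma$. The tails are controlled by the fact that the region $|\operatorname{Re}t|\le T$ has mass $O(T)$. Since $E\rho\le\kappa'$, the event $\{\rho\le\kappa'\}$ has positive probability.

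Call a point of $\nu$ *$C$-regular* if it lies in a box $[j,j+1)\times[-C,0]$ that contains at most $C$ points. These points also have a density $\sigma_C$, and $\sigma_C\uparrow\sigma$ as $C\to\infty$.

Put $r=\lfloor(1-4\varepsilon)m\rfloor$ and $\mathcal T=\varepsilon\mathbb Z\cap[0,7]$. By Lemma 2.2 and the Borel-Cantelli lemma, the following hold almost surely for all large $m$:

- $|y_j|\le m$ whenever $|j|\le m^2$;
- for each $\theta\in\mathcal T$, the matrix $G$ for the nodes $I_r$ and the values $e^{i\theta j}y_j$ has entries at most $m^5$ in modulus.

Fix a realization with all these properties and with $\rho\le\kappa'$.

**Claim.** For every large $m$, one of the vectors $(e^{i\theta j}y_j)_{j\in I_m}$, $\theta\in\mathcal T$, is $(2m(\kappa'+6\varepsilon),\eta)$-flexible.

It suffices to prove this along a subsequence of any given sequence of values of $m$.

## 3.3 A Lower Bound for the Denominator

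The function $U_\mu(mx)/m$ differs from $U_{\mu^m}(x)$ by an affine function. We may therefore multiply $F$ by a factor $e^{a_mx+b_m}$, which we suppress in the notation, so that

$$m^{-1}\log\|F(mx)\|\to\pi\rho|\operatorname{Im}x|\quad\text{in }L^1_{\rm loc}.\tag{3.1}$$

By (F1), $\|F(x)\|\le\exp(\pi\rho|\operatorname{Im}x|+o(m))$ uniformly for $x=O(m)$.

We first show that, for each fixed real interval $\Lambda$,

$$\max_{j\in m\Lambda\cap\mathbb Z}\|F(j)\|\ge e^{-o(m)}.\tag{3.2}$$

Suppose instead that these values are exponentially small along a subsequence. Integrate

$$\frac{F(t)\,e^{-(t-x)^2/m}}{(t-x)\sin\pi t}$$

around a rectangle of half-height $(1-\rho)m$, whose vertical sides pass through half-integers at the ends of $m\Lambda$. Take $x$ in a disc of radius $cm$ about the midpoint, with $c$ small. The integrand is exponentially small on the horizontal sides because $\rho<1$, and on the vertical sides because of the Gaussian factor. The residue theorem then makes $F(x)$ exponentially small throughout the disc. This contradicts (3.1).

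Since $F_1(j)=y_jF_2(j)$, inequality (3.2) also holds for $F_2$. By (F1), along a subsequence $m^{-1}\log|F_2(mx)|$ converges to a subharmonic function $V\le\pi\rho|\operatorname{Im}x|$. By (3.2), (F1) and upper semicontinuity, $V=0$ on the real axis.

The Riesz measure of $V$ is $\sigma\,\mathrm{Leb}_{\mathbb R}$. Thus $V-\pi\sigma|\operatorname{Im}x|$ is harmonic, has a linear upper bound, and vanishes on the axis. It follows that

$$V(x)=\pi\sigma|\operatorname{Im}x|+a\operatorname{Im}x,\qquad|a|\le\pi(\rho-\sigma).$$

To obtain a pointwise bound, write $m^{-1}\log|F_2(mx)|$ in $|x|<3$ as the logarithmic potential of its zeros there plus a harmonic function. The harmonic parts converge locally uniformly.

The potential of the $C$-regular zeros converges uniformly at points for which $mx$ is at least $m^{-2}$ from every zero. This is because each unit strip contains at most $C$ such zeros, so those within distance $cm$ contribute $O(Cc\log(1/c))+o(1)$.

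Let $C\to\infty$ sufficiently slowly with $m$. Let $B(x)$ be the product of $(x-t)/m$ over the remaining zeros $t$ with $|t|<3m$. Then $\deg B=o(m)$, and

$$|F_2(x)|\ge|B(x)|\exp(mV(x/m)-o(m))$$

whenever $|x|\le2m$ and $x$ is at least $m^{-2}$ from the zeros. By (F3), $|B|\ge e^{-o(m)}$ outside $o(m)$ *exceptional discs* whose radii sum to $o(m)$.

Choose $\theta\in\mathcal T$ with $\varepsilon\le\theta-\{\pi(\rho-\sigma)-a\}\le2\varepsilon$. Put $R=e^{i\theta x}F_1/F_2$ and $w_j=e^{i\theta j}y_j$. At the points just described,

$$|B(x)R(x)|\le e^{o(m)}\times\begin{cases}e^{-\varepsilon\operatorname{Im}x},&\operatorname{Im}x\ge0,\\ e^{\{2\pi(\rho-\sigma)+2\varepsilon\}|\operatorname{Im}x|},&\operatorname{Im}x\le0.\end{cases}\tag{3.3}$$

## 3.4 A Rational Function for One Block

Put $\delta=\varepsilon^3$, and define

$$\chi(x)=\frac1{\sqrt{\pi m}}\int_{-(1-3\varepsilon)m}^{(1-3\varepsilon)m}e^{-(x-t)^2/m}dt,\qquad h(x)=\frac{x+im}{im}\,\chi(x)R(x).$$

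Let $\Omega$ be the rectangle $|\operatorname{Re}x|<(1-2\varepsilon)m$, $|\operatorname{Im}x|<\delta m$. Move each side by $o(m)$ so that it stays at least $2m^{-2}$ from the zeros of $F_2$ and from the exceptional discs.

By (3.3), $m^{-1}\log|h|$ is at most $-\varepsilon\delta+\delta^2+o(1)$ on the top side. It is at most $-\varepsilon^2+\delta^2+7\delta+o(1)$ on the vertical sides. Thus $|h|\le\eta^2$ on these three sides.

For the bottom side, take $\lceil2m(\rho-\sigma+\varepsilon)\rceil$ equally spaced points $\zeta_l$ on $[-m,m]-2i\delta m$, and put

$$\Theta(x)=\prod_l\frac{x-\bar\zeta_l}{x-\zeta_l}.$$

Then $|\Theta|\le1$ in the closed upper half-plane. The integral of $\frac12\log\{(u^2+9\delta^2)/(u^2+\delta^2)\}$ over the line is $2\pi\delta$, and its part over $|u|>\varepsilon$ is at most $8\delta^2/\varepsilon$. On the bottom side, therefore,

$$m^{-1}\log|\Theta|\ge(\rho-\sigma+\varepsilon)(2\pi\delta-8\delta^2/\varepsilon)-o(1).$$

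Together with (3.3), this gives $|h/\Theta|\le\eta^2$ there.

Let $h_0$ be the sum of the principal parts of $h$ in $\Omega$, and set

$$h_1(x)=h_0(x)+\frac1{2\pi i}\int_{\rm bottom}h(t)\,\frac{1-\Theta(x)/\Theta(t)}{t-x}\,dt,\qquad R^0(x)=\frac{im}{x+im}\,h_1(x).$$

The function $h_1$ is rational, with poles among those of $h_0$ and $\Theta$. By Cauchy's formula,

$$h(x)\mathbf 1_\Omega(x)-h_1(x)=\frac1{2\pi i}\int_{\rm other\ sides}\frac{h(t)\,dt}{t-x}+\frac{\Theta(x)}{2\pi i}\int_{\rm bottom}\frac{h(t)\,dt}{\Theta(t)(t-x)}.$$

For $\operatorname{Im}x\ge0$, the right side is $O(m\eta^2/\operatorname{dist}(x,\partial\Omega))$. It is also $O(m^3\eta^2)$, as one sees by indenting the path by $m^{-2}$ near $x$. Since $\chi=1+O(e^{-\varepsilon^2m})$ on $I_r$, we obtain

$$R^0(j)=w_j+O(\eta^2)\ \ \text{if }j\in I_r,\ F_2(j)\ne0;\qquad R^0(x)=O(m^2\eta^2/x^2)\ \ \text{for real }|x|\ge m.\tag{3.4}$$

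Let $\mathcal E=\{j\in I_r:F_2(j)=0\}$. The function $F_1$ also vanishes on $\mathcal E$. Hence $|\mathcal E|+\deg h_0$ is at most the number of zeros of $F_2$ in $\Omega$, which is at most $2\sigma m+o(m)$.

Write $R^0=P_0/Q_0$ in lowest terms, and then multiply both polynomials by $\prod_{j\in\mathcal E}(x-j)$. The resulting pair has degree

$$d_0\le2m(\rho+\varepsilon)+o(m).$$

It is a solution on the nodes $I_r$ for values $w^0$ with $|w^0-w|=O(\eta^2)$.

## 3.5 Making the Interpolation Exact

Let $S$ be the set of nodes in $I_r$ outside the exceptional discs, so that $|I_r\setminus S|=o(m)$. Put $K=\lceil\varepsilon m\rceil$. Let $b_0$ be a rational function of degree $K$, with poles in the lower half-plane, such that $|b_0(x)|^2=1/\{1+(x/r)^{2K}\}$ for real $x$. Set

$$b(x)=b_0(x)B(x)\Big(\frac{im}{x+im}\Big)^{\deg B}.$$

In the closed upper half-plane, $|b|\le|B|$ and $|b|\le5^{\deg B}|b_0|$. Therefore, by (3.3) and Section 3.4,

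$$|b(k)|\ge e^{-o(m)}\ \ (k\in S),\qquad|b(x)|(1+|R^0(x)|)\le e^{o(m)}\ \ (\operatorname{Im}x\ge1/m).\tag{3.5}$$

Let $|u-w|\le\eta$. Let $(P^k,Q^k)$ be the pairs (2.2) for the values equal to $u$ on $S$ and to $w^0$ on $I_r\setminus S$. Let $(P_0^k,Q_0^k)$ be those for $w^0$. By (2.3), these pairs exist and depend continuously on $u$. Their values at a node $j$ are at most $m^{O(1)}|\varpi_j|^{1/2}$ in modulus.

With $\ell_k$ denoting the Lagrange basis polynomial for the node $k$, put

$$E_k=(P_0Q_0^k-Q_0P_0^k)/\ell_k.$$

This is a polynomial of degree at most $d_0-r$, and $E_k(k)=\varpi_k^{1/2}Q_0(k)$. Define

$$(P_u,Q_u)=(P_0,Q_0)+\sum_{k\in S}(w_k^0-u_k)\,\frac{b(x)}{b(k)}\,\frac{E_k(x)}{\varpi_k}\,(P^k,Q^k),\qquad R_u=\frac{P_u}{Q_u}.$$

By (2.2), $P_u(j)=u_jQ_u(j)$ for $j\in S$. After clearing the denominator of $b$, the pair has degree at most $d_0+K+o(m)$. Any point of $S$ at which $R_u$ fails to interpolate is a common zero, and so lowers the degree of $R_u$. Also $|I_m\setminus S|\le8\varepsilon m+o(m)$. Property (i) of Definition 2.3 therefore holds with $D=2m(\kappa'+6\varepsilon)$.

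To bound the correction, let $W$ be a product of one of $P_0^k,Q_0^k$ with one of $P^k,Q^k$. Since $\deg W<2r$, Lagrange's formula gives

$$\frac{W(x)}{\varpi_k\ell_k(x)}=\sum_{j\in I_r}\frac{W(j)}{\varpi_j}\cdot\frac{x-k}{x-j}.$$

At distance at least $1/m$ from the nodes, this is at most $m^{O(1)}$ in modulus. At such points,

$$\frac{(P_u,Q_u)}{Q_0}=(R^0,1)+O\big(\eta\,e^{o(m)}\,|b|\,(1+|R^0|)\big).\tag{3.6}$$

By (3.5), the error in (3.6) is less than $\frac12$ for $\operatorname{Im}x\ge1/m$. Both $R^0$ and $b$ are analytic there and are $O(|x|^{-2})$, so property (ii) holds.

For real $|x|\ge m$ we have $|b(x)|\le e^{o(m)}(1-4\varepsilon)^{\varepsilon m}/x^2$. Hence (3.4) and (3.6) give $|R_u(x)|\le\eta/x^2$, and $R_u(x)$ is continuous in $u$. This is property (iii), and the Claim is proved.

## 3.6 Completion of the Proof of Theorem 3.1

The set $\mathcal T$ is finite, and each vector $(e^{i\theta j}y_j)$ is standard normal. The Claim therefore shows that the normal measure of $\mathcal O_m(2m(\kappa'+6\varepsilon),\eta)$ is bounded away from zero for large $m$.

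The Hamming distance to this set changes by at most one when one coordinate changes. By the bounded differences inequality (McDiarmid (1989)), it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/m}$. It is consequently at most $2\varepsilon m$ with probability tending to one.

Finally, changing $k$ coordinates of a $(D,\eta)$-flexible vector gives a $(D+k,\eta)$-flexible vector, by translation of the parameter $u$. This proves the theorem. ∎

# CHAPTER IV

# THE COST OF STABILITY

## 4.1 Polynomials of Small Degree

It remains to prove that $\kappa>\frac12$. A solution of degree close to $L/2$ has very little freedom near a typical point. We shall show that this freedom is too small to avoid a strong pole placed just inside the disc.

Use the local variable $t=L(z-1)/2\pi i$, which tends to $x$ locally uniformly. Call a space of polynomials *$\epsilon$-flat* if it has a basis $u_0,u_1,\dots$ with $|u_l-t^l|\le\epsilon$ for $|t|\le1/\epsilon$.

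**Lemma 4.1** Let $1\le K=o(L)$. There are numbers $\epsilon_L\to0$ with the following property. If $\mathcal U$ is a space of dimension at most four, consisting of polynomials of degree at most $K$, then $\{u(\omega^jz):u\in\mathcal U\}$ is $\epsilon_L$-flat for all but $\epsilon_LL$ of the $L$ values of $j$.

Proof: Let $W\not\equiv0$ have degree $O(K)$, and fix $T\ge10$. Discard the $o(L)$ points $\omega^j$ within $2T/L$ of a zero of $W$. Summed over the remaining points, $\sum_{W(a)=0}|\omega^j-a|^{-2}$ is $O(KL^2)$. For all but $o(L)$ values of $j$, therefore, $(W'/W)'=o(L^2)$ on the disc $|z-\omega^j|\le T/L$.

On the unit circle, each term of $zW'/W=\sum z/(z-a)$ is, up to sign, conjugation and a bounded constant, an analytic function with positive real part and bounded mean. Kolmogorov's weak type inequality gives $|W'/W|\le\sqrt{KL}$ outside a set of measure $O(\sqrt{K/L})$. Combining these estimates, $W/W(\omega^j)\to1$ uniformly on all but $o(L)$ of the discs. The bounds are uniform in $W$.

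Apply this to the successive Wronskians $W_1,W_2,\dots$ of a basis of $\mathcal U$. By the Frobenius factorization (see Pólya (1922)), another basis is

$$W_1,\qquad W_1\int\frac{W_2}{W_1^2},\qquad W_1\int\frac{W_2}{W_1^2}\int\frac{W_1W_3}{W_2^2},\qquad\dots$$

with the integrals starting at $\omega^j$. After rotation and scaling, these functions tend to $1,t,t^2,\dots$. Finally, let $T\to\infty$ slowly. ∎

## 4.2 Proof that $\kappa>\frac12$

Suppose that $\kappa\le\frac12$. Take $L=2r$, the nodes $\omega^j$ for $-r<j\le r$, and independent standard complex normal values $y_j$. By Chapter III and Lemma 2.1, there is $K=o(L)$ such that, with probability tending to one, there is a solution $(P,Q)$ of degree at most $r+K$ with $Q\ne0$ in $|z|<1$.

Write this solution as $a_1F_1+a_2F_2$, as in Section 2.3, and associate with it the space

$$\mathcal U=\operatorname{span}(a_1,a_2,za_1,za_2).$$

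Let $\mathcal G_L$ be the set of $y$ for which $H$ is invertible and some such solution has an $\epsilon_L$-flat space $\mathcal U$. This set is semialgebraic, and hence measurable. Lemma 4.1 and invariance under cyclic shifts give $\Pr(y\in\mathcal G_L)\to1$.

Put $t_j=t(\omega^j)$ and $y^c_j=y_j+c/(t_j-i)$. Since $\sum_j|t_j-i|^{-2}$ is bounded, the likelihood ratio of $y^c$ with respect to $y$ has a bounded second moment for fixed $c$. Thus $\Pr(y^c\in\mathcal G_L)\to1$.

By Lemma 2.2 there is an absolute constant $C$ such that, with probability at least $\frac12$,

$$|y_j|\le C(1+|j|),\qquad|G_{jk}|\le C(1+|j|)^2(1+|k|)^2\quad\text{for all }j,k.\tag{4.1}$$

We can therefore choose nonrandom data for each large $L$ so that (4.1) holds and, for each positive integer $c$, eventually $y^c\in\mathcal G_L$.

Let $\Gamma^k=\varpi_k^{-1/2}(P^k,Q^k)$, noting that here $|\varpi_j|=L$ for all $j$. The function $\Gamma^k[x]$ has frequencies in $[0,\frac12]$. Hence $\Gamma^k[x]=\sum_j\Gamma^k[j]\psi(x-j)$, where the Fourier transform of $\psi$ is smooth, equals one on $[0,\frac12]$, and is supported in $(-\frac18,\frac58)$. With (4.1), this gives

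$$\|e^{-i\pi x/2}\Gamma^k[x]\|\le C_k(1+|x|)^3e^{3\pi|\operatorname{Im}x|/4}.\tag{4.2}$$

Along a subsequence, every $y_j$ converges and every $\Gamma^k[x]$ converges to a pair $\gamma^k$ of entire functions. By Carlson's theorem, an entire function with the growth (4.2), for any polynomial factor, vanishes identically if it vanishes at all but finitely many integers.

By (2.2), $\gamma^0\not\equiv0$. Its second component is therefore nonzero at some integer $k\ne0$, since otherwise both components would vanish at all such integers. Again by (2.2),

$$\det(\gamma^0,\gamma^k)(k)=\gamma^0_2(k)\ne0.$$

Consequently the pairs

$$\Phi=a(x)\,x\,\gamma^0+b(x)\,(x-k)\,\gamma^k,\qquad\deg a,\ \deg b\le3,$$

form a space $\mathcal V$ of dimension eight. Each satisfies $\Phi_1(j)=y_j\Phi_2(j)$ at all integers. By Carlson's theorem, $\Phi_2\not\equiv0$ for every nonzero $\Phi\in\mathcal V$.

Fix $c$, and let $(P,Q)=a_1F_1+a_2F_2$ be a solution witnessing $y^c\in\mathcal G_L$. The map

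$$\mathcal N(P,Q)=\big((t-i)P-cQ,\ (t-i)Q\big)$$

sends solutions for $y^c$ to solutions for $y$, and raises the degree by at most one. For large $L$, the pairs $t\Gamma^0$ and $(t-t_k)\Gamma^k$ are a basis of the solutions of degree at most $r$ for $y$. Both $\mathcal NF_1$ and $\mathcal NF_2$ are combinations of them with coefficients of degree at most one. Hence

$$\mathcal N(P,Q)=a\,t\,\Gamma^0+b\,(t-t_k)\,\Gamma^k\qquad\text{with }a,b\in\mathcal U.$$

Normalize the coordinates of $(a,b)$ in the flat basis and pass to a limit. We obtain a nonzero $\Phi^c\in\mathcal V$ and an entire function $h_c$ with

$$\Phi_2^c=(x-i)h_c,\qquad\Phi^c_1(i)=-c\,h_c(i).$$

By Hurwitz's theorem, $h_c$ has no zeros in the upper half-plane.

Now scale $\Phi^c$ to have norm one in $\mathcal V$, and let $c\to\infty$ along a convergent subsequence. The limit of $h_c$ is not identically zero, but it vanishes at $i$. This contradicts Hurwitz's theorem. Thus $\kappa>\frac12$, and Theorem 2.1 is proved. ∎

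# CHAPTER V

# LARGE SAMPLE PROPERTIES, AND A SUMMARY

## 5.1 Sample Fourier Coefficients Are Locally Gaussian

Put $e_v=\hat\phi(v)-\phi(v)$.

**Lemma 5.1** Let $L\to\infty$ with $L=o(n)$, and let $v_0\ge1$ depend arbitrarily on $n$. Then

$$Y(z)=\sqrt{n/L}\,\sum_{k=0}^{L-1}e_{v_0+k}z^k$$

is locally Gaussian in probability, with $s(t)^2=2\pi f(2\pi t)$. The convergence holds jointly with $J/L$, and the limit $Z$ is independent of the limit of $J/L$.

Proof: We have $Y[j+x]=n^{-1/2}\sum_l\{h(X_l)-Eh(X_l)\}$, where

$$h(u)=L^{-1/2}e^{-iv_0u}\sum_{k=0}^{L-1}e^{ik\{2\pi(j+x)/L-u\}}.$$

For fixed $x$, $|h(u)|\le C\min(L^{1/2},L^{-1/2}/|u-2\pi j/L|)$, with distance measured on the circle. Thus $Eh\to0$, and $|h|^2$ concentrates at $2\pi j/L$.

In second moments we may therefore replace $f$ by $f(2\pi j/L)$. Orthogonality then gives $2\pi f(2\pi j/L)$ times the covariance of $Z$. The unconjugated second moments tend to zero because $v_0\ge1$. Cross moments tend to zero when $j/L$ and $j'/L$ remain separated on the circle.

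The summands are $O(\sqrt{L/n})$, so Lindeberg's theorem applies jointly at any two such locations. Averages over $j$ of bounded continuous test functions therefore have the required limiting means, and their variances tend to zero. ∎

Below, Theorem 2.1 is applied to random polynomials by passing to almost surely convergent subsequences.

## 5.2 Proof of Theorem 1.1(a)

Fix $\tau>0$, and put

$$M=q+\lfloor\tau p\rfloor,\qquad L=p+\lfloor\tau p\rfloor,\qquad v_0=q-p+1.$$

By (1.2), we can choose $k_0\to\infty$ with $k_0=o(p)$ and $n\sum_{v\ge v_0+k_0}|\phi(v)|^2=o(p)$. Write

$$\sum_{k<L}\hat\phi(v_0+k)z^k=S(z)+\sqrt{L/n}\,Y(z),\qquad S(z)=\sum_{k<k_0}\phi(v_0+k)z^k.$$

By Lemma 5.1, $Y$ is locally Gaussian in probability.

Suppose that an ARMA$(p,q)$ function reproduces the first $M$ coefficients. Its Fourier coefficients satisfy the autoregressive recurrence for $v>q$. Their generating function from $v_0$ onward is therefore a polynomial of degree less than $p$ divided by $\alpha(z)$. Hence $d(Y)\le p+k_0$. If $\tau>\lambda$, then $\kappa(1+\tau)>1$, and Theorem 2.1 shows that this event has probability tending to zero.

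Now let $\tau<\lambda$. With probability tending to one, (2.1) provides $A$ of degree at most $p-k_0-1$. With $z=e^{ix}$, set

$$g(x)=\frac1{2\pi}\Big[1+2\operatorname{Re}\Big\{\sum_{v=1}^{v_0-1}\hat\phi(v)z^v+z^{v_0}\big(S+\sqrt{L/n}\,A\big)\Big\}\Big].$$

The expression in braces has numerator degree at most $q$. Its denominator has degree at most $p$ and no zeros in the closed disc. Thus $g$ is an ARMA$(p,q)$ function, and it reproduces $\hat\phi(0),\dots,\hat\phi(M)$.

It remains to check positivity. Over either of the ranges $1\le v<v_0$ and $v_0\le v\le M$, the sum $\sum e_vz^v$ is an average of $n$ centered terms, each with size and variance $O(q)$. Bernstein's inequality on a grid of $O(q)$ points shows that its maximum on the circle is $O_P(\sqrt{q\log q/n})=o_P(1)$.

Since $\sum|\phi(v)|<\infty$, it follows that $\sqrt{L/n}\,\|Y\|_\infty=o_P(1)$. By (2.1) the same is true of $\sqrt{L/n}\,\|A\|_\infty$. Hence $g\to f$ uniformly in probability, and $g$ is a density with probability tending to one. ∎

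## 5.3 Proof of Theorem 1.1(b)

Put $k=p-q$. If $k=o(q)$, the result follows from (a), since $M(q,q)\le M(p,q)\le M(p,p)$. By passing to subsequences, we may assume that $k/q$ has a positive limit.

We use standard facts about Schur's algorithm (Khrushchev (2001); Simon (2005)). Let $c(v)$ be the Fourier coefficients of a probability measure with sufficiently many points of support. Let $a(z)=\sum_{j=0}^ka_jz^j$, with $a_0=1$, solve $\sum_ja_jc(v-j)=0$ for $1\le v\le k$. The $k$th Schur iterate is

$$T_k(z)=\frac{\sum_{v\ge0}z^v\sum_ja_jc(k+1+v-j)}{\sum_{v\ge0}z^v\sum_j\bar a_jc(v+j)}.\tag{5.1}$$

It has the following properties.

- It is analytic and bounded by one in the disc, and $T_{k+1}=(T_k-\gamma)/\{z(1-\bar\gamma T_k)\}$, where $\gamma=T_k(0)$.
- Given $c(1),\dots,c(k)$, the next $L$ coefficients correspond one-to-one with $T_k$ modulo $z^L$.
- Any $T$ that is analytic with $|T|<1$ in the closed disc is the $k$th iterate of a density with the same first $k$ coefficients. That density is a constant multiple of
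$$\frac{1-|T|^2}{|a-za^*T|^2},\qquad a^*(z)=z^k\overline{a(1/\bar z)}.\tag{5.2}$$

By (5.2), such a $T$ of degree less than $q$ gives an ARMA$(p,q)$ density.

Conversely, an ARMA$(p,q)$ density $g$ has $\deg T_k\le q$. To see this, write $1+2\sum_{v\ge1}c(v)z^v=P_1/\alpha$, where $\deg P_1\le p$. Then $T_0=P/Q$ with $P=(P_1-\alpha)/z$ and $Q=P_1+\alpha$. On the circle, $|Q|^2-|P|^2=8\pi g|\alpha|^2$ has trigonometric degree at most $q$.

A Schur step replaces $(P,Q)$ by $((P-\gamma Q)/z,\ Q-\bar\gamma P)$, and multiplies $|Q|^2-|P|^2$ by a constant. Suppose the pair has degree $l>q$. The coefficient of $z^l$ in $|Q|^2-|P|^2$ then vanishes, which says that $Q-\bar\gamma P$ has degree less than $l$. Each step thus lowers the degree until it is at most $q$.

Fix $\tau>0$, and put $M=p+\lfloor\tau q\rfloor$, $L=M-k$ and $\delta=\sqrt{q/n}$. We now linearize the sample iterate $\hat T_k$ modulo $z^L$.

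By the weighted Wiener-Lévy theorem, $\Phi=\sum\phi(v)z^v$ equals $\sigma_0^2/|a^\infty|^2$ on the circle. Here $a^\infty(0)=1$, and $a^\infty$ has no zeros in the closed disc and satisfies $\sum v^\beta|a^\infty_v|<\infty$. Choose $k_0\to\infty$ with $k_0=o(q)$ and $k_0^{-\beta}=o(\delta)$. Let $a^0$ be the truncation of $a^\infty$ at degree $k_0$, so that $\|a^\infty-a^0\|_2=o(\delta)$.

Put $e=\sum_{|v|\le M}e_vz^v$. Then $\|e\|_2=O_P(\delta)$ and $\|e\|_1=O_P(q/\sqrt n)=o_P(1)$. The sample Toeplitz matrix therefore has a bounded inverse with probability tending to one. Since $a^\infty\Phi$ contains no positive powers of $z$, the equations for the sample polynomial $\hat a$ give

$$\|\hat a-a^0\|_2=O_P(\delta),\qquad\|\hat a-a^\infty\|_1=o_P(1).$$

It follows that the denominator in (5.1), modulo $z^L$, tends to $\sigma_0^2/a^\infty$ in $\|\cdot\|_1$. The numerator consists of the coefficients of orders $k+1,\dots,M$ in

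$$\hat a(\Phi+e)=a^\infty\Phi+(a^0-a^\infty)\Phi+(\hat a-a^0)e+(\hat a-a^0)\Phi+a^0e.$$

The first term contributes nothing. The second and third are $o_P(\delta)$ in $\|\cdot\|_2$. Beyond order $k+k_0$, the fourth is also $o_P(\delta)$, because $\sum_{v>k_0}|\phi(v)|\to0$. Beyond that order, and up to order $M$, the fifth agrees with $z^{k+1}a^0e^+$, where $e^+=\sum_{l<L}e_{k+1+l}z^l$.

Consequently, modulo $z^L$ and in the norm $\|\cdot\|_2$,

$$\hat T_k=S+\sigma_0^{-2}(a^0)^2e^++o_P(\delta),\qquad\deg S\le2k_0,\qquad\|S\|_2=O_P(\delta).$$

The terms of $(a^0)^2e^+$ of degree at least $L$ have norm $O_P(\sqrt{k_0/n})=o_P(\delta)$. Also $a^0[j+x]-a^\infty(\omega^j)\to0$ uniformly in $j$. Lemma 5.1 and the circular symmetry of $Z$ now show that

$$\hat T_k=S+\sqrt{L/n}\,Y+O(z^L),$$

where $Y$ is locally Gaussian in probability. Both $\|S\|_\infty$ and $\sqrt{L/n}\,\|Y\|_\infty$ are $O_P(\sqrt L\,\delta)=o_P(1)$.

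If an ARMA$(p,q)$ density reproduces $M$ coefficients, then $d(Y)\le q+2k_0$. For $\tau>\lambda$, this has probability tending to zero.

For $\tau<\lambda$, take $A$ from (2.1) and put $T=S+\sqrt{L/n}\,A$. With probability tending to one, $\deg T<q$ and $\|T\|_\infty<1$. Formula (5.2) then gives the required density. ∎

## 5.4 A Summary

Under the assumptions of Section 1.4, the following results have been obtained.

(1) An ARMA$(p,q)$ density can reproduce $\max(p,q)+(\lambda+o_P(1))\min(p,q)$ sample Fourier coefficients, and no more. The constant $\lambda$ does not depend on the sampled density.

(2) Since $\lambda<1$, condition S fails with probability tending to one when $p\le q$. In this case the whole first-order loss is due to stability, because allowing negative functions gives the same limit.

(3) Since $\lambda>0$, a mixed model saves a fixed proportion of the degree used by the autoregressive estimator. The positive degree of $M$ sample coefficients is asymptotic to $M/(1+\lambda)$.

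The proofs do not give a numerical value for $\lambda$. They also do not cover fixed orders or densities that vanish, and they make no claim about the pointwise accuracy of $\hat f_{p,q}$ when condition S fails.

# LIST OF REFERENCES

Aizenman, M. and Molchanov, S. (1993). "Localization at large disorder and at extreme energies: an elementary derivation," Communications in Mathematical Physics, 157, 245-278.

Aldous, D. and Steele, J.M. (2004). "The objective method: probabilistic combinatorial optimization and local weak convergence," in Probability on Discrete Structures, Springer.

Antoulas, A.C. and Anderson, B.D.O. (1986). "On the scalar rational interpolation problem," IMA Journal of Mathematical Control and Information, 3, 61-88.

Byrnes, C.I. and Lindquist, A. (1997). "On the partial stochastic realization problem," IEEE Transactions on Automatic Control, 42, 1049-1069.

Byrnes, C.I., Lindquist, A., Gusev, S.V. and Matveev, A.S. (1995). "A complete parameterization of all positive rational extensions of a covariance sequence," IEEE Transactions on Automatic Control, 40, 1841-1857.

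Carmichael, J.P. (1976). "The autoregressive method: a method of approximating and estimating positive functions," Ph.D. dissertation, State University of New York at Buffalo.

Costin, O., Dunne, G.V. and Meynig, M. (2022). "Noise effects on Padé approximants and conformal maps," arXiv:2208.02410.

Cui, Y. and Lindquist, A. (2020). "The covariance extension equation: a Riccati-type approach to analytic interpolation," arXiv:2010.07081.

Dostoglou, S. and Valettas, P. (2024). "On the clustering of Padé zeros and poles of random power series," arXiv:2401.11532.

Fiedler, M. (1984). "Hankel and Loewner matrices," Linear Algebra and Its Applications, 58, 75-95.

Georgiou, T.T. (1987). "Realization of power spectra from partial covariance sequences," IEEE Transactions on Acoustics, Speech, and Signal Processing, 35, 438-449.

Hart, J.D. (1988). "An ARMA type probability density estimator," Annals of Statistics, 16, 842-855.

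Hart, J.D. and Gray, H.L. (1981). "On ARMA probability density estimation," Technical Report No. 156, Department of Statistics, Southern Methodist University.

Hayman, W.K. and Kennedy, P.B. (1976). Subharmonic Functions, Vol. I, Academic Press.

Hörmander, L. (1994). Notions of Convexity, Birkhäuser.

Kalman, R.E. (1982). "Realization of covariance sequences," in Toeplitz Centennial, Birkhäuser.

Khrushchev, S. (2001). "Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$," Journal of Approximation Theory, 108, 161-248.

Kronmal, R.A. and Tarter, M.E. (1968). "The estimation of probability densities and cumulatives by Fourier series methods," Journal of the American Statistical Association, 63, 925-952.

Levin, B.Ya. (1996). Lectures on Entire Functions, American Mathematical Society.

Lindquist, A. (2017). "Partial realization theory and system identification redux," arXiv:1706.05495.

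McDiarmid, C. (1989). "On the method of bounded differences," in Surveys in Combinatorics, Cambridge University Press, 148-188.

Pólya, G. (1922). "On the mean-value theorem corresponding to a given linear homogeneous differential equation," Transactions of the American Mathematical Society, 24, 312-324.

Simon, B. (2005). Orthogonal Polynomials on the Unit Circle, American Mathematical Society.
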